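\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathfrak{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PTimeL}{\textup{\textsc{PTimeL}}}
\newcommand{\Raise}{\mathsf{Raise}}
\newcommand{\Pre}{\mathsf{Pre}}

\title{On the Learnability of Possibilistic Theories:\\ A Proof by Counting Prefixes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persia and Ozaki showed that a safe learning framework is exactly learnable in polynomial time, with membership and equivalence queries, if and only if its possibilistic extension is. We give a simpler proof. The valuation of each counterexample is raised to a decimal prefix of a valuation in the target, and one classical learner is kept for each prefix that arises. There are only linearly many prefixes, so a single loop suffices. It never guesses the precision of the target, restarts, or tests entailment. We also show that two conventions used in the original proof, which we keep, are needed for the theorem to hold.
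\end{abstract}

\section{Introduction}

An expert is rarely equally sure of everything she knows. Possibilistic logic~\cite{DLP94} records this by attaching to each formula a number, its \emph{valuation}, which bounds its certainty from below. Learning such a theory means finding both the formulas and the numbers.

\begin{example}\label{ex:intro}
A mechanic holds with certainty $0.7$ that a flat battery stops a car from starting, and with certainty $0.37$ that it disables the locks. Her apprentice can ask whether a rule holds with at least a given certainty. He can also present all he has learnt and be told of one mistake. Such corrections may be of little use: he could hear that the second rule has certainty at least $0.31$, then at least $0.311$, then at least $0.3111$. If he merely adopts each correction, he never finishes.\hfill$\triangleleft$
\end{example}

These two kinds of question are the \emph{membership} and \emph{equivalence} queries of Angluin's exact learning model~\cite{Ang88}. The main theorem of Persia and Ozaki~\cite[Theorem~17]{PO20} says that valuations do not affect polynomial time learnability in this model, provided that the class of theories is \emph{safe}, that is, closed under subsets.

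Their proof guesses the number of digits in the valuations of the target and runs several instances of a classical learner at that precision. It normalises the valuations in the hypothesis, uses entailment tests to distribute counterexamples and to detect that the guess was too low, and then starts again with one more digit. A further lemma reassembles the target from what the instances have learnt.

We prove the theorem (Theorem~\ref{thm:main}) without these steps. Given a counterexample, we read off the true certainty of its formula digit by digit, and \emph{stop as soon as the number read is at least the valuation in the counterexample}. All the corrections in Example~\ref{ex:intro} then become $0.37$, while a correction with valuation $0.05$ would become $0.3$. The result is still a counterexample, and its valuation is a prefix of a number written in the target. So we can afford one classical learner for each valuation obtained, and every counterexample advances one of them. We never need to know whether a prefix is the whole number.

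We keep two conventions of the original proof, on counterexamples and on the form of hypotheses (Remarks~\ref{rem:pos} and~\ref{rem:layers}). They make no difference for propositional Horn theories, but we show that the general statement is false if either is dropped.

\medskip\noindent\textbf{Related Work.}
The only earlier proof we know is that of~\cite{PO20}. From it we take the use of one classical learner per cut of the target, started on demand, and the use of membership queries to locate valuations. Our proof of the easy direction is a small variation of theirs. What is new is the stopping rule above and the count of prefixes. Keeping several learners suspended and routing counterexamples to them is a known technique, used by Moerman~\cite{Moe17} for product automata and by Caulfield and Seshia~\cite{CS19} for products and disjoint unions of concept classes. In those works the components are given in advance. A different problem, learning possibilistic theories from default rules, is studied in~\cite{KDS16}.

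\smallskip
Section~\ref{sec:basics} fixes the setting and Section~\ref{sec:reduction} proves the theorem. Section~\ref{sec:negative}, on which the proof does not depend, shows that the conventions are needed.

\section{Basics}\label{sec:basics}

We recall the logic and the learning model, mostly in the notation of~\cite{PO20}.

\subsection{Possibilistic Theories}

An \emph{FO knowledge base} (FO KB) is a finite set of propositional formulas or first-order sentences. A \emph{valuation} is a number in $(0,1]$, written as a finite decimal. A \emph{possibilistic KB} $\K$ is a finite set of pairs $(\varphi,\alpha)$ of a formula and a valuation. A \emph{possibility distribution} $\pi$ maps interpretations to $[0,1]$. It satisfies $(\varphi,\alpha)$ if the necessity of $\varphi$ is at least $\alpha$, which means that $\pi(\I)\le 1-\alpha$ whenever $\I\not\models\varphi$. We write $\K\models(\varphi,\alpha)$ if every distribution satisfying all members of $\K$ satisfies $(\varphi,\alpha)$. Equivalence of KBs, written $\equiv$, is mutual entailment.

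Let $\K^v$ be the set of valuations in $\K$. The \emph{cut} of $\K$ at $\alpha$ is the FO KB
\[
\K^*_\alpha=\{\varphi\mid(\varphi,\beta)\in\K\text{ for some }\beta\ge\alpha\}.
\]
The following facts are standard~\cite{DLP94}. We prove them for completeness.

\begin{lemma}\label{lem:cut}
Let $\K$ be a possibilistic KB.
\begin{enumerate}
\item $\K\models(\varphi,\alpha)$ iff $\K^*_\alpha\models\varphi$.
\item If $\K\models(\varphi,\alpha)$, then there is $v\in\K^v\cup\{1\}$ such that, for all valuations $\gamma$, $\K\models(\varphi,\gamma)$ iff $\gamma\le v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\K^*_\alpha\models\varphi$ and that $\pi$ satisfies $\K$. If $\I\not\models\varphi$, then $\I\not\models\psi$ for some $(\psi,\beta)\in\K$ with $\beta\ge\alpha$, so $\pi(\I)\le1-\alpha$. Conversely, suppose that $\I$ satisfies $\K^*_\alpha$ but not $\varphi$. Let $\delta$ be the largest element of $\K^v\cup\{0\}$ strictly below $\alpha$. The distribution with value $1-\delta$ at $\I$ and $0$ elsewhere satisfies $\K$ but not $(\varphi,\alpha)$.

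For Point~2, cuts shrink as $\gamma$ grows, and the cut at $\gamma$ equals the cut at the least element of $\K^v\cup\{1\}$ that is at least $\gamma$. So we can take for $v$ the largest element of $\K^v\cup\{1\}$ whose cut entails $\varphi$.
\end{proof}

\subsection{Learnability}

An \emph{FO learning framework} $\F=(\E,\Lc)$ consists of a countable set $\E$ of formulas, the \emph{examples}, and a non-empty set $\Lc$ of FO KBs made of such formulas. It is \emph{safe} if $\Lc$ is closed under subsets. Its \emph{possibilistic extension} $\F_\pi=(\E_\pi,\Lc_\pi)$ is obtained by attaching valuations, in all possible ways, to the examples and to the formulas of each KB. A KB $t$ is written over a finite signature $\Sigma_t$, which its subsets and cuts inherit. Sizes $|\cdot|$ count all symbols, including the signature and the digits of valuations.

A \emph{learner} is a deterministic algorithm that is given $\Sigma_t$ for an unknown \emph{target} $t$ of the framework. A \emph{membership query} asks whether $t\models e$ for an example $e$. An \emph{equivalence query} submits a \emph{hypothesis} $h$. The answer is `yes' if $h\equiv t$, and otherwise a \emph{counterexample}, which is an example entailed by exactly one of $t$ and $h$. Whichever counterexamples it receives, the learner must halt and output a hypothesis equivalent to $t$. The hypotheses for $\F$ are the members of $\Lc$.

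A learner runs in \emph{polynomial time} if, for some polynomial $P$, the time it has used at any moment is at most $P(|t|,m)$, where $m$ is the size of the largest counterexample seen by then. We may take $P$ to be monotone. The class \PTimeL{} consists of the frameworks that have such a learner and in which entailment of an example by a KB is decidable in polynomial time.

The proof in~\cite{PO20} uses the following two conventions, and so does ours.

\begin{remark}\label{rem:pos}
As in~\cite[Remark~1]{PO20}, learners submit only hypotheses that the target entails. Such learners are called \emph{positive bounded}~\cite{OPM20}. To bring any learner into this form, ask a membership query for each formula of its hypothesis, and if one is rejected, hand it back as the counterexample. This preserves the time bound when the rejected formulas count as counterexamples seen. If only answers to equivalence queries are counted, positive boundedness is an assumption on learners. Section~\ref{sec:reduction} holds word for word under either way of counting.
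\end{remark}

\begin{remark}\label{rem:layers}
As in~\cite[Equation~1]{PO20}, a hypothesis for $\F_\pi$ may combine several classical hypotheses. That is, it is a possibilistic KB $h$ whose \emph{layers} $\{\varphi\mid(\varphi,\beta)\in h\}$ all belong to $\Lc$. For safe $\F$, every member of $\Lc_\pi$ has this form. If $\Lc$ is also closed under finite unions, then keeping only the highest valuation of each formula turns $h$ into an equivalent member of $\Lc_\pi$.
\end{remark}

\section{Polynomial Time Reduction}\label{sec:reduction}

Throughout this section, $\F=(\E,\Lc)$ is a safe FO learning framework. We begin with the easy direction.

\begin{lemma}\label{lem:down}
If $\F_\pi$ has a polynomial time learner, then so does $\F$.
\end{lemma}
\begin{proof}
Let $k\in\Lc$ be the target. We run the learner for $\F_\pi$ on $t=\{(\varphi,1)\mid\varphi\in k\}$, all of whose cuts equal $k$, and translate its queries by Lemma~\ref{lem:cut}. A membership query $(\varphi,\alpha)$ is answered by asking $\varphi$. When it submits $h$, we submit the layer $h^*_1\in\Lc$, which $k$ entails because $t\models h$. On `yes' we output $h^*_1$. On a counterexample $\varphi$ we return $(\varphi,1)$, a counterexample for $t$ and $h$. If it outputs $h\equiv t$, we output $h^*_1\equiv k$. The target and the counterexamples grow by at most a constant factor, so the time is polynomial.
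\end{proof}

For the other direction, let $t\in\Lc_\pi$ be the target. Let $\Pre(t)$ consist of $1$ and all non-zero prefixes $0.d_1\dots d_j$, $j\le r$, of the valuations $0.d_1\dots d_r$ in $t$. Each prefix ends at a digit written in $t$, so
\begin{equation}\label{eq:count}
\Pre(t)\text{ has at most }|t|+1\text{ elements.}
\end{equation}
The learner does not know this set, but it can move valuations into it.

\begin{lemma}\label{lem:raise}
There is a procedure $\Raise$ that, given $(\varphi,\alpha)$ with $t\models(\varphi,\alpha)$, returns $\beta\in\Pre(t)$ such that $\beta\ge\alpha$ and $t\models(\varphi,\beta)$. It uses membership queries and time polynomial in $|t|$ and $|(\varphi,\alpha)|$.
\end{lemma}
\begin{proof}
Take $v\ge\alpha$ as in Point~2 of Lemma~\ref{lem:cut}, so that the membership query $(\varphi,\gamma)$ decides whether $\gamma\le v$. If $(\varphi,1)$ is accepted, return $1$. Otherwise $v=0.d_1\dots d_r$ occurs in $t$. Find its digits from left to right, with at most nine queries each: $d_j$ is the largest digit $d$ with $0.d_1\dots d_{j-1}d\le v$. Return the first prefix that is at least $\alpha$. As $v\ge\alpha$, this takes at most $r\le|t|$ digits.
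\end{proof}

\begin{lemma}\label{lem:up}
If $\F$ has a polynomial time learner, then so does $\F_\pi$.
\end{lemma}
\begin{proof}
Let $A$ be a learner for $\F$ with time bound $P$. We keep a set $R$ of valuations, initially empty, and for each $\beta\in R$ an instance $A_\beta$ of $A$ with its latest hypothesis $k_\beta$. We repeat the following round.
\begin{enumerate}
\item Submit $h=\{(\psi,\beta)\mid\beta\in R,\ \psi\in k_\beta\}$. On `yes', output $h$ and halt. On a counterexample $(\varphi,\alpha)$, let $\beta=\Raise(\varphi,\alpha)$.
\item If $\beta\in R$, give $\varphi$ to $A_\beta$ as a counterexample. Otherwise add $\beta$ to $R$ and start $A_\beta$ on $\Sigma_t$.
\item Run $A_\beta$ until it submits or outputs a hypothesis, and store that as $k_\beta$. Answer each of its membership queries $\psi$ by asking $(\psi,\beta)$.
\end{enumerate}

We show by induction on the rounds that each $A_\beta$ receives correct answers for the target $t^*_\beta$, which lies in $\Lc$ by safety. For membership queries this is Point~1 of Lemma~\ref{lem:cut}. At the start of a round, the induction hypothesis and Remark~\ref{rem:pos} give $t^*_\beta\models k_\beta$ for all $\beta\in R$, so $t\models h$. A counterexample therefore satisfies $t\models(\varphi,\alpha)$ and $h^*_\alpha\not\models\varphi$. By Lemma~\ref{lem:raise}, the valuation $\beta$ chosen in Step~1 satisfies $t^*_\beta\models\varphi$ and $\beta\ge\alpha$. If $\beta\in R$, then $k_\beta\subseteq h^*_\alpha$, so $k_\beta\not\models\varphi$. Hence $k_\beta\not\equiv t^*_\beta$, so $A_\beta$ has not halted, and $\varphi$ is a correct answer to its pending equivalence query.

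Since $R\subseteq\Pre(t)$, there are at most $|t|+1$ instances by~\eqref{eq:count}. Every round that does not halt starts an instance or answers an equivalence query of one. A learner that receives correct answers asks finitely many queries, so the loop halts, and then $h\equiv t$.

For the time bound, fix any moment, let $m$ be the size of the largest counterexample seen, and put $T=P(|t|,m)$. As $|t^*_\beta|\le|t|$, each instance has made at most $T$ steps. So at most $(|t|+1)(T+1)$ rounds have been completed, and each $k_\beta$ has length at most $T$. Every $\beta\in R$ has $O(|t|)$ digits. With Lemma~\ref{lem:raise}, it follows that each round takes time polynomial in $|t|$, $m$ and $T$.
\end{proof}

\begin{example}
The theory of Example~\ref{ex:intro} has the form $t=\{(a\to b,0.7),(a\to c,0.37)\}$, so $\Pre(t)=\{0.3,0.37,0.7,1\}$. The counterexample $(a\to c,0.05)$ is handled by $A_{0.3}$. A later counterexample $(a\to c,0.311)$ is handled by $A_{0.37}$. The work of $A_{0.3}$ need not be undone, since it too is learning a cut of $t$.\hfill$\triangleleft$
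\end{example}

\begin{theorem}[Persia and Ozaki~\cite{PO20}]\label{thm:main}
A safe FO learning framework $\F$ is in \PTimeL{} iff $\F_\pi$ is in \PTimeL.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:down} and~\ref{lem:up} transfer the learners. By Lemma~\ref{lem:cut}, the two entailment problems reduce to each other in polynomial time: $t\models(\varphi,\alpha)$ iff $t^*_\alpha\models\varphi$, where $t^*_\alpha\in\Lc$ by safety, and $k\models\varphi$ iff $\{(\psi,1)\mid\psi\in k\}\models(\varphi,1)$.
\end{proof}

As observed in~\cite{PO20}, the theorem applies to propositional Horn KBs, which are learnable from entailments in polynomial time~\cite{FP93}. Neither convention matters there, because Horn KBs are closed under unions and a clause over $\Sigma_t$ has size polynomial in $|t|$.

\section{Non-Learnability Results}\label{sec:negative}

We now show that Theorem~\ref{thm:main} needs both conventions. In the two frameworks below, every formula is $\bot$ or a conjunction of ground literals without equality, so entailment is decidable in polynomial time. Without Remark~\ref{rem:layers}, the theorem fails however time is measured.

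\begin{theorem}
There is a safe $\F$ in \PTimeL{} such that $\F_\pi$ has no learner whose output always lies in $\Lc_\pi$.
\end{theorem}
\begin{proof}
Fix an undecidable set $D\subseteq\mathbb{N}$. The examples are $p_n$, $q_n$ and $p_n\wedge q_n$ for $n\in\mathbb{N}$. Let $\Lc$ consist of the empty KB, all singletons, and one pair for each $n$: $\{p_n,q_n\}$ if $n\in D$, and $\{p_n,p_n\wedge q_n\}$ otherwise. This framework is safe. To learn it, ask a membership query for each variable in the signature and output the conjunction of those accepted, or $\emptyset$ if there are none.

The KBs $\{(p_n,1),(q_n,0.5)\}$ and $\{(p_n,1),(p_n\wedge q_n,0.5)\}$ are equivalent, and one of them lies in $\Lc_\pi$. Given $n$, we can therefore compute answers to all queries about that target without knowing which one it is. An equivalent member of $\Lc_\pi$ entails $(p_n,1)$ and has two different non-empty cuts, so its formulas are the pair chosen for $n$. A learner with output in $\Lc_\pi$ would thus decide $D$.
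\end{proof}

Without Remark~\ref{rem:pos}, a classical learner can gain time by provoking long counterexamples where a possibilistic learner cannot.

\begin{theorem}
Suppose that learners need not be positive bounded, and that only answers to equivalence queries count as counterexamples seen. Then there is a safe $\F$ in \PTimeL{} such that $\F_\pi$ is not in \PTimeL.
\end{theorem}
\begin{proof}
For each $n\ge1$ take a separate block of variables $p,q,y_1,\dots,y_n$. Their names carry the index $n$ in unary, which we suppress. For $s\in\{0,1\}^n$, let $x_s$ be the conjunction of literals saying that $(y_1,\dots,y_n)=s$. For $j\ge1$, let $z_j$ be the ground atom $Z(f^j(c))$. A \emph{probe} is a formula $\tau\wedge z_j$ with $\tau\in\{p\wedge\neg q,\ \neg p\wedge q,\ p\wedge q\}$. Let $\Lc$ consist of $\{\bot\}$, the singletons of probes, and the subsets of the sets $\{p\wedge x_s,\ q\wedge x_s\}$, over all blocks. The examples are the formulas of these KBs and the variables $p,q$ of all blocks. This framework is safe.

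To learn $\F$, ask membership queries for $\bot$ and for the variables $p,q$ in the signature. The answers identify the targets $\{\bot\}$ and $\emptyset$. For any other target, they give its block and the formula $\tau$ whose positive literals are exactly the accepted variables. Now proceed in rounds $j=1,2,\dots$. If $j\le2^n$, first ask about $p\wedge x_s$ and $q\wedge x_s$ for the $j$-th word $s$, and if either is accepted, output the accepted ones. Then submit $\{\tau\wedge z_j\}$. The answer is `yes', a formula of the target, or $\tau\wedge z_j$ itself. In the first two cases, the answer and $\tau$ determine the target. So round $j+1$ starts only after a counterexample of size at least $j$, and the time is polynomial at every moment. The learner halts at the latest when it reaches the word or the probe of the target.

For $\F_\pi$, fix $n$ and consider the $2^n$ pairwise inequivalent targets
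\[
t_s=\{(p\wedge x_s,1),\ (q\wedge x_s,0.5)\},
\]
which share a signature and have size polynomial in $n$. We claim that every query has an answer, of size polynomial in $n$, that is correct for all but at most one $s$. To a membership query containing some $x_r$ we answer `no'. The answers to other membership queries do not depend on $s$. Given a hypothesis $h$, we return one of $(p,1)$, $(q,1)$, $(q,0.5)$, $(\bot,0.5)$ if it is a counterexample, which again does not depend on $s$. If none is, then $h^*_1\in\Lc$ entails $p$ but not $q$, and $h^*_{0.5}\supseteq h^*_1$ is satisfiable and entails $q$. This excludes $h^*_1=\{p\wedge\neg q\wedge z_j\}$ and leaves only $h^*_1=\{p\wedge x_r\}$ for some $r$. We return $(p\wedge x_r,1)$, a counterexample for all $s\ne r$.

After fewer than $2^n-1$ such answers, two targets remain possible. So no learner for $\F_\pi$ runs in polynomial time.
\end{proof}

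\section{Conclusion}

Polynomial time learnability passes to possibilistic theories because every counterexample can be raised to one of at most $|t|+1$ valuations, at each of which a classical learner does the work. The reduction tests no entailments, so Lemmas~\ref{lem:down} and~\ref{lem:up} also cover logics in which entailment is intractable. It does use membership queries, and so it leaves untouched the question in~\cite{PO20} about learning with equivalence queries alone.

\end{document}
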